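# The Price of the User Graph: A Bussgang Ceiling for Deep MIMO Detection with Quantized Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** GNNSIC is a neural detector for Multiuser Multiple-Input Multiple-Output (MU-MIMO) systems that passes messages between pairs of users. This design fits the linear Gaussian channel, whose log-likelihood is a sum of pairwise terms. It is also applied to quantized channels, where that structure is absent. We ask whether larger networks and more iterations can make up for the mismatch, and we show that over a wide range they cannot.

Consider $K\to\infty$ equal-power users, $N$ antennas, Gaussian fading and any fixed quantizer. Every receiver on the user graph with $L$ iterations of $B$-bit messages and $LB=o(N/K^{3/2})$ has Symbol Error Rate (SER) at least $\exp(-(1+o(1))J_{\rm B}N/2K)$, whatever the size of its networks. The explicit constant $J_{\rm B}$ is the gain of a moment-matched (Bussgang) linearization of the quantizer, and one GNNSIC iteration attains it. Maximum a-posteriori (MAP) detection attains a strictly larger constant $J$. For one-bit converters, $J/J_{\rm B}$ grows like the square root of the Signal-to-Noise Ratio (SNR). The ceiling also holds for a weak user at constant error probability, and for norm-bounded networks with real-valued messages.

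## I. Introduction

Learned detectors are attractive for MU-MIMO uplinks because one architecture can be trained on many channel laws. DeepSIC [2] replaces the stages of Soft Interference Cancellation (SIC) by Multi-Layer Perceptrons (MLPs) trained for a given channel. Graph Neural Network (GNN) detectors instead take the channel as an input and exchange messages between users [3], [4]. Yi et al. [1] joined the two ideas in GNNSIC, which shares its MLPs across users and iterations. They bounded its generalization gap and reported accuracy comparable to DeepSIC on linear, quantized and Poisson channels.

A generalization bound does not say how good the best network in the class is. On a linear Gaussian channel, the matched-filter outputs and the pairwise correlations of the users form a sufficient statistic, so the user graph carries everything that matters. After quantization, the proper weight of an antenna depends on the sum of all the signals arriving there. No pair of users sees that sum. Does the user graph then lose performance, and if so, how much?

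Work on low-resolution converters compares particular receivers. Some use the Bussgang linearization [5], [6], while others apply the likelihood nonlinearity at each antenna [6], [7]. These comparisons do not cover every network that training might produce. General limitations of GNNs follow from distributed computing [8], but they weaken as the width grows. The optimality theory for first-order methods [9], [10] treats a fixed number of matrix–vector products with $N$ proportional to $K$, and it permits nonlinearities at the antennas. We know of no earlier bound that isolates the cost of the user graph.

Our proof draws on two other lines of work. In multiterminal inference with little communication, performance is governed by the marginals that the terminals observe [11]–[13]. We borrow from that work the idea of comparing auxiliary laws with equal marginals. Those results concern fixed distributions and terminals with separate observations. Here the views overlap, and the two hypotheses approach each other as $K$ grows. Overlapping views are the subject of number-on-the-forehead communication. From that field we use the discrepancy bound of Babai, Nisan and Szegedy [14], and Sherstov's idea of approximating acceptance probabilities by polynomials through differences over blocks of coordinates [15].

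The contributions are as follows.

- We determine the best effective Signal-to-Interference-plus-Noise Ratio (SINR) of receivers on the user graph, with its exact leading constant. The converse allows arbitrary functions, unlimited memory and a polynomially growing number of iterations. It covers both constant and vanishing error probabilities.
- We show that one iteration of weighted linear cancellation attains this constant, whereas MAP detection exceeds it for every quantizer. We also show that messages of $O((N/K)\log N)$ bits remove the loss, so some restriction on the messages is necessary.
- We extend the converse to norm-bounded GNNSIC with real-valued messages.

Section II gives the model, and Section III defines the receivers. Section IV states the results, Section V evaluates the constants, and Section VI concludes. The proofs are in the Appendix.

## II. System Model and Quantizer Gains

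### A. System Model

Antenna $n\in[N]$ observes

$$
y_n=q\Big(\sum_{k=1}^K h_{nk}s_k+\sigma w_n\Big).
$$

The symbols $s_k$ are uniform on $\{\pm1\}$, the noise is $w_n\sim\mathcal N(0,1)$, and the coefficients $h_{nk}$ are centered Gaussian. All these variables are independent. The quantizer $q$ reports which of finitely many intervals contains its argument. There are at least two intervals, each of positive length. Both $q$ and $\sigma>0$ are fixed. The receiver knows $\boldsymbol y$ and the columns $\boldsymbol h_1,\dots,\boldsymbol h_K$ of $\boldsymbol H$.

We follow user 1, whose coefficients have variance $\varepsilon^2\le1/K$. Every other user has variance $\beta^2=(1-\varepsilon^2)/(K-1)$. Thus the SNR per antenna is $1/\sigma^2$, and $\varepsilon^2=1/K$ is the equal-power case. Put

$$
\lambda=N\varepsilon^2 .
$$

All limits are taken as $K\to\infty$, with $N$, $\varepsilon$ and the receiver depending on $K$. We assume throughout that $N\ge K^{3/2}$ and that $\lambda$ is bounded away from zero. The standard normal density and distribution function are $\varphi$ and $\Phi$.

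**Definition 1 (Effective SINR).** Let $P_e$ be the error probability of user 1, averaged over symbols, fading and noise. Its effective SINR is

$$
\mathrm{SINR}=\big(\max\{0,-\Phi^{-1}(P_e)\}\big)^2 .
$$

This is the SNR at which binary signaling in Gaussian noise has the same error probability. When $P_e\to0$, it is asymptotic to $2\log(1/P_e)$.

### B. Two Gains of a Quantizer

Let $W_y(a)=\Pr[q(a+\sigma w)=y]$ and $\psi_y=(\log W_y)'$. Draw $Z\sim\mathcal N(0,1)$ and $Y\sim W_\cdot(Z)$, and set $\mu_y=\mathbb E[Z\mid Y=y]$ and $v_y=\operatorname{Var}(Z\mid Y=y)$. Define

$$
J=\mathbb E\,\psi_Y(Z)^2,\qquad J_{\rm B}=\mathbb E\Big[\frac1{v_Y}\Big]-1,\qquad g_y(a)=\frac{\mu_y}{v_y}-\Big(\frac1{v_y}-1\Big)a .
$$

Here $J$ is the Fisher information of one antenna. The function $g_y$ is the score that results from replacing the posterior of $Z$ by a Gaussian with the same mean and variance.

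**Lemma 1.** *Each $\psi_y$ is $\sigma^{-2}$-Lipschitz. The orthogonal projection of $\psi_y$ onto the affine functions in $L^2(\varphi W_y)$ is $g_y$. Moreover,*

$$
\mathbb E[\psi_Y(Z)g_Y(Z)]=\mathbb E\,g_Y(Z)^2=J_{\rm B},\qquad 0<J_{\rm B}<J .
$$

*Proof:* See Appendix A.

For the sign quantizer, $\mu_y^2=2/(\pi(1+\sigma^2))$ and $v_y=1-\mu_y^2$. Hence

$$
J_{\rm B}=\frac{2}{\pi(1+\sigma^2)-2},\tag{1}
$$

which is the signal-to-distortion ratio of the scalar Bussgang decomposition.

## III. Receivers on the User Graph

### A. Architecture and Notation

**Definition 2 (User-graph receiver).** User $i$ starts with the state $(\boldsymbol y,\boldsymbol h_i)$. In each of $L$ iterations, every user $k\ne i$ sends it a vector in $\{0,2^{-b},\dots,1\}^{d_0}$ that is a function of the states of $i$ and $k$. User $i$ appends the sum of these vectors to its state. Its decision is a function of its final state. The *word length* is

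$$
B=d_0\lceil\log_2(K2^b+1)\rceil ,
$$

the number of bits needed to hold such a sum.

The functions are arbitrary measurable maps. They may differ between users and iterations, and they may depend on all system parameters. They are chosen before $\boldsymbol H$ is drawn.

### B. GNNSIC as a User-Graph Receiver

For binary symbols, each softmax output in GNNSIC is determined by one number in $[0,1]$. After absorbing the embedding into the other two MLPs, an iteration of [1] reads

$$
m_i=\operatorname*{mean}_{k\ne i}\mathrm M(\boldsymbol y,\boldsymbol h_i,\boldsymbol h_k,p_i,p_k),\qquad p_i\leftarrow\operatorname{sigmoid}\big(\mathrm U(\boldsymbol y,\boldsymbol h_i,p_i,m_i)\big).\tag{2}
$$

The edge features may be any function of $(\boldsymbol y,\boldsymbol h_i,\boldsymbol h_k)$. With messages rounded to $b$ bits, (2) is a user-graph receiver with $B\le b+\log_2K+2$, for MLPs of every size.

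### C. Two Reference Detectors

Let $\tilde s_k=\operatorname{sign}\sum_n\mu_{y_n}h_{nk}$ be the matched-filter decisions. For a family of functions $f=(f_y)$, the *$f$-canceller* outputs

$$
\hat s_i=\operatorname{sign}\sum_{n=1}^N h_{ni}\,f_{y_n}\Big(\sum_{k\ne i}h_{nk}\tilde s_k\Big).\tag{3}
$$

For $f=g$, the statistic splits into pairwise terms. For $f=\psi$, it applies the likelihood nonlinearity to the estimated interference at each antenna, in the manner of the gradient step in [6].

## IV. Performance Analysis

### A. Reduction to a Model of Fixed Dimension

Fix $r\ge2$. Split users $2,\dots,K$ into groups $\mathcal G_1,\dots,\mathcal G_r$ whose sizes differ by at most one, and let $\mathcal G_0=\{1\}$. For $1\le j\le r$, put $\kappa_j=\beta|\mathcal G_j|^{1/2}$, so that $\kappa_j\to r^{-1/2}$. Define

$$
x_{n0}=h_{n1}/\varepsilon,\qquad x_{nj}=\kappa_j^{-1}\sum_{k\in\mathcal G_j}h_{nk}s_k .
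$$

Given $s_1=\pm1$, the rows $(y_n,x_{n0},\dots,x_{nr})$ are independent, with law $P_\pm$ and density

$$
p_\pm(y,x)=\varphi(x)\,W_y(a\pm\varepsilon x_0),\qquad a=\sum_{j=1}^r\kappa_jx_j .
$$

Here $\varphi(x)$ is the standard normal density on $\mathbb R^{r+1}$. Let $P_0$ have density $p_0=\varphi(x)W_y(a)$.

A *cylinder intersection* is an intersection of events, each of which depends only on $\boldsymbol y$ and on two of the columns $\boldsymbol x_0,\dots,\boldsymbol x_r\in\mathbb R^N$.

**Lemma 2.** *Condition on $s_2,\dots,s_K$ and on the component of each vector $(h_{nk})_{k\in\mathcal G_j}$ orthogonal to $(s_k)_{k\in\mathcal G_j}$, for $j\ge1$. The rows still have law $P_\pm$. For a user-graph receiver, the event $\{\hat s_1=-1\}$ is a disjoint union of at most $2^c$ cylinder intersections, where $c=(r+1)KLB+1$.*

*Proof:* See Appendix B.

### B. A Perturbation Hidden from Pairs of Users

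The next lemma moves the nonlinear part of the score into a perturbation that no pair of groups can see. Let $\mathcal T$ be the set of triples $\{0,j,j'\}$ with $1\le j<j'\le r$.

**Lemma 3.** *For every $\eta\in(0,J_{\rm B})$ there are $r$ and a function $\delta=\sum_{T\in\mathcal T}\delta_T$ of $(y,x)$, both independent of $K$ and $N$, with the following properties.*

1. *Each $\delta_T$ is smooth, compactly supported and odd in $x_0$. It integrates to zero in each of the three coordinates in $T$.*
2. *The limits $V_\theta=\lim_K\mathbb E_{P_0}\big[(\theta\delta/p_0-x_0\psi_y(a))^2\big]$ satisfy $|V_1-J_{\rm B}|<\eta$.*

*Proof:* See Appendix C.

Let $Q_t$ have density $p_0+t\delta$. A change of measure relates $Q_{\pm\varepsilon}$ to the true laws.

**Lemma 4.** *Let $t/\varepsilon\to\theta$ with $V_\theta>0$, and let $D$ be any sequence of events.*

1. *If $\lambda\to\lambda_0<\infty$ and $Q_t^N(D)\to\alpha$, then $\liminf P_+^N(D)\ge\Phi\big(\Phi^{-1}(\alpha)-\sqrt{\lambda_0V_\theta}\big)$.*
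2. *If $\lambda\to\infty$ and $Q_t^N(D)\ge e^{-o(\lambda)}$, then $P_+^N(D)\ge e^{-(V_\theta/2+o(1))\lambda}$.*

*Both statements hold with $(Q_{-t},P_-)$ in place of $(Q_t,P_+)$. They also hold for $\delta=0$, in which case $V_\theta=J$.*

*Proof:* See Appendix D.

### C. Theoretical Analysis

A general test on $N$ samples can detect changes in $t$ of order $N^{-1/2}$. A receiver with a short transcript cannot, because its acceptance probability is nearly a polynomial whose degree does not depend on $N$.

**Proposition 1.** *There is $t_0>0$, depending only on $q,\sigma,r$ and $(\delta_T)$, such that $Q_t$ is a probability law for $|t|\le t_0$ and the following holds. If $D$ is a disjoint union of at most $2^c$ cylinder intersections, then for every $d\ge1$ there is a polynomial $p$ of degree less than $d$ with*

$$
\max_{|t|\le t_0}\big|Q_t^N(D)-p(t)\big|\le6\cdot2^{c-d}.
$$

*Proof:* See Appendix E.

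**Theorem 1 (Bussgang ceiling).** *Every sequence of user-graph receivers with $KLB=o(N\varepsilon)$ satisfies*

$$
\mathrm{SINR}\le(J_{\rm B}+o(1))\,\lambda .
$$

*Proof:* See Appendix F.

**Theorem 2 (Achievability).**

1. *One iteration of the form (2), with shared blocks and $B=O(\log N)$, attains $\mathrm{SINR}\ge(J_{\rm B}-o(1))\lambda$.*
2. *The MAP detector and the $\psi$-canceller both have $\mathrm{SINR}=(J+o(1))\lambda$.*
3. *A user-graph receiver with $L=2$ and $B=O((N/K)\log N)$ also has $\mathrm{SINR}=(J+o(1))\lambda$.*

*Proof:* See Appendix G.

The two main regimes follow directly from Definition 1.

**Corollary 1.** *With equal powers and $LB=o(N/K^{3/2})$, every user-graph receiver has*

$$
\mathrm{SER}\ge\exp\Big(-(1+o(1))\frac{J_{\rm B}N}{2K}\Big),\qquad\text{while}\qquad \mathrm{SER}_{\rm MAP}=\exp\Big(-(1+o(1))\frac{JN}{2K}\Big).
$$

*For a weak user with $N\varepsilon^2\to\lambda_0\in(0,\infty)$ and $KLB=o(\sqrt N)$, every user-graph receiver has $\liminf P_e\ge\Phi(-\sqrt{\lambda_0J_{\rm B}})$, while the MAP error tends to $\Phi(-\sqrt{\lambda_0J})$.*

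The generalization analysis of [1] restricts norms rather than precision. Products of layer norms bound the Lipschitz constants of the MLPs, and a Lipschitz bound gives the same ceiling.

**Corollary 2.** *Consider (2) with real-valued messages in $[0,1]$. Suppose that $\mathrm M$ is $\rho$-Lipschitz in $(p_i,p_k)$ and $\mathrm U$ is $\rho$-Lipschitz in $(p_i,m_i)$, in the maximum norm, with $\rho\ge2$. Let $\gamma\in(0,1]$, and let $\ell_1$ be the final logit of user 1. If*

$$
KL\big(L\log\rho+\log(K/\gamma)\big)=o(N\varepsilon),
$$

*then Theorem 1 holds with $P_e$ replaced by the margin error $\Pr[s_1\ell_1\le\gamma]$.*

*Proof:* See Appendix H.

**Comparison of DeepSIC and GNNSIC.** A DeepSIC block is trained for one matrix $\boldsymbol H$. For that matrix, the MAP decision is a function of $\boldsymbol y$, which takes finitely many values. A sufficiently wide block therefore represents it exactly and has gain $J$. GNNSIC with one set of weights for all channel draws is limited to $J_{\rm B}$ within the budget of Theorem 1. In this regime the two architectures differ in expressivity, and no amount of training data closes the gap.

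## V. Numerical Results

Table I evaluates the two constants for the sign quantizer. The values of $J_{\rm B}$ come from (1). The values of $J$ come from numerical integration of

$$
J=\frac1\sigma\int\frac{\varphi(u)^2}{\Phi(u)\Phi(-u)}\,\varphi(\sigma u)\,du .
$$

These are the limiting constants of Section IV, not simulation results.

**Table I. Gains for one-bit converters**

| SNR $1/\sigma^2$ | $J_{\rm B}$ | $J$ | $J/J_{\rm B}$ |
|---|---|---|---|
| 0 dB | 0.467 | 0.48 | 1.03 |
| 10 dB | 1.374 | 2.15 | 1.57 |
| 20 dB | 1.705 | 7.16 | 4.2 |
| 30 dB | 1.747 | 22.8 | 13.0 |

Since the SINR is proportional to $N$, the last column is the factor by which a user-graph receiver must enlarge the array to match MAP detection. As $\sigma\to0$, $J_{\rm B}$ tends to $2/(\pi-2)$, while $\sigma J$ tends to a constant near $0.72$. The factor therefore grows like $0.41\sqrt{\mathrm{SNR}}$.

## VI. Conclusion

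On quantized channels with many antennas per user, the user graph imposes a sharp ceiling on neural detection. One step of weighted linear cancellation reaches it. Larger MLPs do not raise it, and neither do further iterations within the stated budget. Forming the interference sum at each antenna recovers the MAP gain.

The result is asymptotic and concerns weights chosen before the channel is drawn. It does not apply to the $4\times4$ quantized experiments of [1], which train and test on the same channel or on a perturbation of it. With equal powers, the smallest budget $LB$ that breaks the ceiling lies between the orders $N/K^{3/2}$ and $(N/K)\log N$. We have not determined it.

## Appendix

### A. Proof of Lemma 1

Differentiation gives

$$
\psi_y'(a)=\sigma^{-4}\operatorname{Var}\big(a+\sigma w\mid q(a+\sigma w)=y\big)-\sigma^{-2}.
$$

Conditioning a Gaussian on an interval does not increase its variance, so $-\sigma^{-2}\le\psi_y'\le0$.

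Gaussian integration by parts gives

$$
\mathbb E[\psi_y(Z)\mid Y=y]=\mu_y,\qquad \mathbb E[(Z-\mu_y)\psi_y(Z)\mid Y=y]=v_y-1 .
$$

The affine projection is therefore $\mu_y+(1-1/v_y)(a-\mu_y)=g_y(a)$. Its conditional second moment is $\mu_y^2+v_y-2+1/v_y$. Averaging over $Y$ and using $\mathbb E[\mu_Y^2+v_Y]=1$ gives $J_{\rm B}$.

For the top interval, $W_y$ is increasing, so $\mu_y>0$ and $J_{\rm B}>0$. For the same interval, $\psi_y$ is positive and tends to zero at $+\infty$. It is not affine, so $J_{\rm B}<J$. ∎

### B. Proof of Lemma 2

The orthogonal components are independent of the $x_{nj}$, the noise and $s_1$. The conditioning therefore preserves the row laws. After conditioning, the channel columns of $\mathcal G_j$ are functions of $\boldsymbol x_j$.

In each iteration, for each user $i$ and each group $\mathcal G_j$, record the sum of the messages from $\mathcal G_j$ to $i$. This takes $B$ bits. At the end, record $\hat s_1$. The transcript has at most $c$ bits.

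Given the transcript so far, the state of every user $k$ is a function of $(\boldsymbol y,\boldsymbol h_k)$. The next entry thus depends only on $\boldsymbol y$ and on the columns of at most two groups. An input produces a given transcript exactly when every entry agrees with the value computed from the preceding entries. The set of such inputs is a cylinder intersection. ∎

### C. Proof of Lemma 3

The functions $\Psi''/(\varphi W_y)$ with $\Psi\in C_c^\infty(\mathbb R)$ are dense in the orthogonal complement of the affine functions in $L^2(\varphi W_y)$. Indeed, they lie in that complement, and a function orthogonal to all of them has zero second derivative as a distribution. By Lemma 1, we can choose $\Psi_y$ so that $\Psi_y''/(\varphi W_y)$ is arbitrarily close to $\psi_y-g_y$.

First take $\kappa_j=r^{-1/2}$. Put $u_y=\Psi_y/\varphi$ and $F(y,x)=u_y(a)\varphi(x)$. Summing over ordered pairs of distinct indices in $[r]$ gives

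$$
-\frac1{r-1}\sum_{j\ne j'}\partial_0\partial_j\partial_{j'}F
=x_0\varphi(x)\Big[u_y''-2au_y'+u_y\,\frac{ra^2-\sum_{j\ge1}x_j^2}{r-1}\Big].\tag{4}
$$

On the other hand, $\Psi_y''/\varphi=u_y''-2au_y'+(a^2-1)u_y$. The fraction in (4) differs from $a^2-1$ by $O(r^{-1/2})$ in Gaussian $L^2$. Also, $W_y$ is bounded below on the support of $u_y$. For large $r$, the ratio of (4) to $p_0$ is therefore arbitrarily close to $x_0(\psi_y-g_y)(a)$ in $L^2(P_0)$.

Let $\chi$ be a smooth, compactly supported function that is even in $x_0$ and equals one near the origin. Set

$$
\delta_{\{0,j,j'\}}=-\frac2{r-1}\,\partial_0\partial_j\partial_{j'}\big[\chi(x/R)F(y,x)\big].
$$

These functions have property 1. As $R\to\infty$ with $r$ fixed, $\delta/p_0$ converges in $L^2(P_0)$ to the ratio just considered, by dominated convergence. Hence $\delta/p_0-x_0\psi_y(a)$ can be made arbitrarily close to $-x_0g_y(a)$, whose second moment is $J_{\rm B}$.

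Finally, fix this $\delta$. The expectation in property 2 is continuous in $(\kappa_j)$, and $\kappa_j\to r^{-1/2}$. ∎

### D. Proof of Lemma 4

The ratio $\delta/p_0$ is bounded uniformly in $K$, and $\psi_y$ is Lipschitz. Hence

$$
\ell:=\log\frac{p_0+t\delta}{p_+}=t\,\frac{\delta}{p_0}-\varepsilon x_0\psi_y(a)+O\big(\varepsilon^2(1+x_0^2)\big),
$$

and $|\ell|\le C\varepsilon(1+\|x\|^2)$. Under $Q_t$, the variable $\ell/\varepsilon$ is thus uniformly sub-exponential, and $\mathbb E\ell^2=\varepsilon^2(V_\theta+o(1))$. Expanding the identity $\mathbb E e^{-\ell}=1$ gives $\mathbb E\ell=\varepsilon^2(V_\theta/2+o(1))$.

Let $\Sigma$ be the sum of $\ell$ over the $N$ rows. Then $P_+^N(D)=\mathbb E_{Q_t^N}[e^{-\Sigma}\mathbf 1_D]$.

In case 1, Lyapunov's theorem gives $\Sigma\Rightarrow\mathcal N(\nu^2/2,\nu^2)$ with $\nu^2=\lambda_0V_\theta$. Among events of given probability, the expectation is smallest on an upper tail of $\Sigma$. For $\alpha<1$, its limit on that tail is

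$$
\mathbb E\big[e^{-\nu^2/2-\nu Z};\,Z>-\Phi^{-1}(\alpha)\big]=\Phi(\Phi^{-1}(\alpha)-\nu).
$$

The case $\alpha=1$ follows by monotonicity.

In case 2, fix $\xi>0$. Bernstein's tail bound gives $Q_t^N[\Sigma>(V_\theta/2+\xi)\lambda]\le e^{-c_\xi\lambda}$ for some $c_\xi>0$. Therefore

$$
P_+^N(D)\ge e^{-(V_\theta/2+\xi)\lambda}\big(e^{-o(\lambda)}-e^{-c_\xi\lambda}\big).
$$

Let $\xi\downarrow0$. The reflection $x_0\mapsto-x_0$ exchanges $(Q_t,P_+)$ and $(Q_{-t},P_-)$. Nothing in the argument requires $\delta\ne0$. ∎

### E. Proof of Proposition 1

Let $m=|\mathcal T|$.

*Step 1: a function of small discrepancy.* For $u,v,w\in\mathcal A=\{0,1\}^{e+1}$, let

$$
G(u,v,w)=(-1)^{u_0+\sum_{l=1}^eu_lv_lw_l}.
$$

It has mean zero. Take $f$ independent uniform triples $(u^i,v^i,w^i)$. Let $\chi_1,\chi_2,\chi_3$ be bounded by one and independent of the $u$'s, the $v$'s and the $w$'s, respectively. Three applications of Cauchy–Schwarz give the bound of [14]:

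$$
\Big|\mathbb E\Big[\chi_1\chi_2\chi_3\prod_{i=1}^fG(u^i,v^i,w^i)\Big]\Big|\le\zeta^f,\qquad \zeta=(3/4)^{e/8}.\tag{5}
$$

Indeed, the eighth power of the left side is at most $\big(\mathbb E(-1)^{\sum_l u_lv_lw_l}\big)^f=(3/4)^{ef}$. Fix $e$ so that $\zeta\le(4m)^{-m}$.

*Step 2: embedding $G$ in one row.* Let $\nu$ be uniform on the product of the output alphabet and a cube containing the supports of all $\delta_T$. There is a constant $\alpha\in(0,1)$, independent of $K$, with $P_0\ge\alpha\nu$. Let $f_T$ be the density of $\delta_T$ with respect to $\nu$, and put

$$
\tau=\frac{\alpha}{2|\mathcal A|^3\max_T\|f_T\|_\infty},\qquad R_T^\pm=P_0\pm\tau\delta_T,\qquad t_0=\frac\tau m .
$$

Each $R_T^\pm$ is a probability law, and $Q_{\pm t_0}$ is the average of the $R_T^\pm$ over $T$.

Fix $T$. Consider an array holding one value of $y$, one value of each coordinate outside $T$, and $|\mathcal A|$ values of each coordinate in $T$. Let $X(u,v,w)$ be the row obtained by selecting values $u,v,w$ for the three coordinates in $T$. Draw the array as follows.

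- With probability $1-\alpha$, draw one row from $(P_0-\alpha\nu)/(1-\alpha)$ and repeat its values.
- With probability $\alpha$, use the following density with respect to independent uniform entries:

$$
1+\frac\tau\alpha\sum_{u,v,w}G(u,v,w)\,f_T(X(u,v,w)).
$$

This density is positive. When we take the marginal of $X(u,v,w)$, every other term of the sum integrates to zero, by property 1 of Lemma 3. Hence $X(u,v,w)$ has law $R_T^{G(u,v,w)}$.

*Step 3: mixed differences.* Let $E$ be a cylinder intersection, and let $S_1,\dots,S_f$ be disjoint sets of antennas. Let $\Pi$ be any product law on the remaining rows. We claim that

$$
\Big|\Big(\Pi\otimes\bigotimes_{i=1}^f\big[(R_T^+)^{S_i}-(R_T^-)^{S_i}\big]\Big)(E)\Big|\le(2\zeta)^f.\tag{6}
$$

Draw the remaining rows from $\Pi$, and draw an independent array for every antenna in $\bigcup_iS_i$. Use the same selector $(u^i,v^i,w^i)$ for all antennas in $S_i$.

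Each event defining $E$ omits a column in $T$. For fixed arrays and remaining rows, $\mathbf 1_E$ therefore has the form $\chi_1\chi_2\chi_3$ of Step 1. The signs $G(u^i,v^i,w^i)$ are independent and uniform. By Step 2, $\mathbb E[\mathbf 1_E\prod_iG(u^i,v^i,w^i)]$ equals $2^{-f}$ times the signed measure in (6). The claim follows from (5).

*Step 4: differences in $t$.* Let $\Gamma(t)=Q_t^N(E)$, and suppose that $-t_0\le t\le t+dh\le t_0$. Give each antenna an independent uniform type $T\in\mathcal T$. Also give it an independent label:

- "$+$" with probability $(t+t_0)/2t_0$;
- each of $1,\dots,d$ with probability $h/2t_0$;
- "$-$" with the remaining probability.

Assign a sign to each numerical label, and draw every row from $R_T^\pm$ according to its type and sign. If $k$ numerical labels receive a plus sign, the unconditional law is $Q_{t+kh}^N$. Thus the forward difference $\Delta_h^d\Gamma(t)$ is an average, over types and labels, of mixed differences over the $d$ labels.

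Within each label, switch the types from minus to plus one at a time. This telescopes the mixed difference into $m^d$ terms, each of which selects one type per label. In every term, some type is selected by $f\ge d/m$ labels. Apply (6) to those labels, and expand the other differences at a cost of two each. We obtain

$$
|\Delta_h^d\Gamma(t)|\le m^d\,2^d\,\zeta^{d/m}\le2^{-d}.
$$

Summing over the pieces of $D$ bounds every $d$th difference of $Q_t^N(D)$ by $2^{c-d}$.

The Whitney–Sendov theorem [16] states that a continuous function on a compact interval, all of whose $d$th differences within the interval are at most $\omega$ in absolute value, lies within $6\omega$ of a polynomial of degree less than $d$. This completes the proof. ∎

### F. Proof of Theorem 1

By passing to subsequences, assume that $\lambda\to\lambda_0\in(0,\infty]$. Fix $\eta$, and take $r$ and $\delta$ from Lemma 3. For each $K$, fix a value of the conditioning in Lemma 2 whose conditional error probability is at most $P_e$. With $D=\{\hat s_1=-1\}$,

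$$
2P_e\ge P_+^N(D)+P_-^N(D^{\rm c}).
$$

Put $A(t)=Q_t^N(D)$. The hypothesis gives $c\varepsilon=o(\lambda)$.

*Case $\lambda_0<\infty$.* Apply Proposition 1 with $d=c+\lceil\log_2(1/\varepsilon)\rceil$. The polynomial $p$ is within $6\varepsilon$ of $A$, so it is eventually bounded by 2 on $[-t_0,t_0]$. Bernstein's inequality gives $|p'(t)|\le2d/\sqrt{t_0^2-t^2}$. Hence

$$
|A(\varepsilon)-A(-\varepsilon)|=O(d\varepsilon)\to0 .
$$

Along a further subsequence, both values tend to some $\alpha$. Put $z=\Phi^{-1}(\alpha)$ and $\nu=\sqrt{\lambda_0V_1}$. Lemma 4 gives

$$
2\liminf P_e\ge\Phi(z-\nu)+\Phi(-z-\nu)\ge2\Phi(-\nu).
$$

The last inequality holds because the middle expression is even in $z$ and increasing for $z>0$.

*Case $\lambda_0=\infty$.* By continuity, there is $\eta'\in(0,1]$ such that $|V_\theta-J_{\rm B}|<\eta$ for all $\theta\in[1,1+\eta']$. If $A(-\varepsilon)\le1/2$, then Lemma 4 applied to $D^{\rm c}$ gives $P_e\ge e^{-(J_{\rm B}+\eta+o(1))\lambda/2}$.

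Suppose instead that $A(-\varepsilon)>1/2$. Let $I=[\varepsilon,(1+\eta')\varepsilon]$ and write $\max_IA=e^{-u}$. The number $u$ is finite because $A$ is a nonzero polynomial. Apply Proposition 1 with $d=c+\lceil2u\rceil+5$. Then

$$
p(-\varepsilon)\ge\tfrac14,\qquad |p|\le2e^{-u}\text{ on }I,\qquad |p|\le2\text{ on }[-t_0,t_0].
$$

Bernstein's lemma on polynomial growth [17] gives, for complex $z$,

$$
|p(z)|\le2\Big(|z|/t_0+\sqrt{1+|z|^2/t_0^2}\Big)^d\le2e^{d|z|/t_0}.
$$

Let $\omega>0$ be the harmonic measure of $I$, seen from $-\varepsilon$, in the slit disc $\{|z|<3\varepsilon\}\setminus I$. By scaling, $\omega$ depends only on $\eta'$. Since $\log|p|$ is subharmonic,

$$
\tfrac14\le(2e^{-u})^{\omega}\big(2e^{3d\varepsilon/t_0}\big)^{1-\omega}.
$$

Thus $\omega u\le\log8+3(c+2u+6)\varepsilon/t_0$. As $\varepsilon\to0$, this yields $u=O(1+c\varepsilon)=o(\lambda)$.

Some $t\in I$ therefore has $Q_t^N(D)\ge e^{-o(\lambda)}$. Along a subsequence, $t/\varepsilon$ converges, and Lemma 4 again gives $P_e\ge e^{-(J_{\rm B}+\eta+o(1))\lambda/2}$.

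In both cases $\limsup\mathrm{SINR}/\lambda\le J_{\rm B}+\eta$. Let $\eta\downarrow0$. ∎

### G. Proof of Theorem 2

Let $(f,S)$ be $(g,J_{\rm B})$ or $(\psi,J)$. In both cases $f$ is Lipschitz and $\mathbb E[\psi f]=\mathbb Ef^2=S$. We show that (3) has $\mathrm{SINR}\ge(S-o(1))\lambda$, even if its statistic is perturbed by at most $1/N$. By symmetry, take all $s_k=1$.

*Preliminary decisions.* Put $\Lambda=N\beta^2$, so that $\Lambda\ge\max\{\lambda,\sqrt K\}$. If a given set of $m$ interferers is wrongly decided, then $\sum_n\mu_{y_n}z_n\le0$, where $z_n$ is the sum of their coefficients normalized to unit variance. These summands are uniformly sub-Gaussian, with mean $\beta\sqrt m\,\mathbb E\mu_Y^2>0$. So there is a constant $c_1>0$ such that the set $\mathcal E$ of wrongly decided interferers satisfies

$$
\Pr[|\mathcal E|\ge m]\le K^me^{-c_1m\Lambda}.\tag{7}
$$

*Final decision.* Fix a constant $m$ and a deterministic set $\mathcal M$ of fewer than $m$ interferers. Omitting the antenna index, put

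$$
a=\sum_{k\ne1}h_k,\qquad a'=a-2\sum_{k\in\mathcal M}h_k,\qquad X=x_0f_y(a').
$$

The variable $X$ is uniformly sub-exponential, and $a'-a\to0$ in $L^2$. Integration by parts in $x_0$ gives, uniformly in $\mathcal M$,

$$
\mathbb EX=\varepsilon\sum_y\mathbb E\big[W_y'(a+\varepsilon x_0)f_y(a')\big]=\varepsilon(S+o(1)),\qquad \mathbb EX^2=S+o(1).
$$

When $\mathcal E=\mathcal M$, the statistic in (3) equals $T_{\mathcal M}=\varepsilon\sum_nX_n$. If $\lambda\to\lambda_0<\infty$, the central limit theorem gives $\Pr[T_\emptyset\le1/N]\to\Phi(-\sqrt{\lambda_0S})$. If $\lambda\to\infty$, then

$$
\Pr[T_{\mathcal M}\le1/N]\le e^{1/N}\big(\mathbb Ee^{-\varepsilon X}\big)^N=e^{-(1+o(1))\lambda S/2}.
$$

When $\lambda\le K^{1/4}$, take $m=1$, which makes (7) negligible. Otherwise, take a constant $m$ with $c_1m>S$, and apply a union bound over the at most $K^m=e^{o(\lambda)}$ sets $\mathcal M$. This proves the claim.

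*Part 1.* For $f=g$, user $k$ sends $\tilde s_k\sum_n(1/v_{y_n}-1)h_{ni}h_{nk}$ to user $i$. This is a function of $(\boldsymbol y,\boldsymbol h_i,\boldsymbol h_k)$. User $i$ subtracts the sum of its messages from $\sum_nh_{ni}\mu_{y_n}/v_{y_n}$, which gives the statistic in (3).

Outside an event of probability at most $2NKe^{-N^2/2}$, all $|h_{nk}|\le N$, and the messages are polynomially bounded in $N$. Clipping them, rescaling to $[0,1]$ and rounding to $O(\log N)$ bits then changes the statistic by at most $1/N$.

*Part 2.* MAP detection is at least as good as the $\psi$-canceller. For the converse, repeat Appendix F for an arbitrary receiver with $\delta=0$. The function $A$ is then constant, so Proposition 1 is not needed. Lemma 4 gives $\mathrm{SINR}\le(J+o(1))\lambda$.

*Part 3.* Assign at most $\lceil N/K\rceil$ antennas to each user. In the first iteration, user $j$ receives the values $h_{nk}\tilde s_k$ for its antennas and forms $\hat a_n=\sum_kh_{nk}\tilde s_k$. In the second iteration, it sends to user $i$ the sum of $h_{ni}\psi_{y_n}(\hat a_n-h_{ni}\tilde s_i)$ over those antennas. Adding its own share, user $i$ obtains the statistic of the $\psi$-canceller. Since $\psi$ is Lipschitz, $O(\log N)$ bits per entry suffice, as in Part 1. ∎

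### H. Proof of Corollary 2

Round every message to $b=\lceil2L\log_2\rho+\log_2(1/\gamma)\rceil$ bits. Let $e_l$ be the largest resulting change in a logit after iteration $l$. Then $e_0=0$ and

$$
e_l\le\rho(\rho e_{l-1}+2^{-b}),
$$

so $e_L\le\rho^{2L}2^{-b}\le\gamma$. Whenever the rounded receiver errs, the original network therefore has $s_1\ell_1\le\gamma$. The rounded receiver has $B=O(L\log\rho+\log(K/\gamma))$, so Theorem 1 applies to it. ∎
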